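\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\SW}{\mathit{SW}}

\title{Signalling Competition and Social Welfare\\
with Arbitrary Valuations and Randomized Signals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Each of $S\ge2$ sellers commits to a signalling scheme for a good with $G$ variants, and each buyer then joins one seller's second price auction. For binary valuations, a uniform prior and deterministic signals, Polevoy, Smorodinsky and Tennenholtz showed that the ratio of competitive to monopoly welfare is at most $1+1/S$ and can be as small as $1/G$. We strengthen both parts of this comparison.

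For arbitrary non-negative valuations and priors, the tight upper bound is $1+2/S$ with deterministic signals and $1+1/S$ with randomized signals. With randomized signals, the ratio is at least $1/(4S)$ in every equilibrium, whatever the number of variants. With deterministic signals it is $\Omega(1/S)$ in every equilibrium if single variants are worth little enough relative to the number of buyers. Finally, in the original binary model, every market has a subgame perfect equilibrium with ratio $\Omega(1/S)$. The order $1/S$ is best possible in all three cases.
\end{abstract}

\section{Introduction}

Competition is usually expected to discipline sellers. When sellers control information, this expectation is open to doubt. An on-line publisher who auctions ad opportunities knows more about each of them than the advertisers do. By hiding some attributes she makes more advertisers bid against each other, at the price of a worse allocation~\cite{LM,EFGPT}. A rival publisher may force her to disclose more, but he also takes some of her bidders away.

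Polevoy, Smorodinsky and Tennenholtz~\cite{PST} measure the net effect in a two-stage game, the \emph{signalling competition}. There are $S$ sellers, $B$ buyers and $G$ variants of a good. The sellers announce signalling schemes, each buyer picks a seller, and the goods are sold in second price auctions. In their model valuations are $0$ or $1$, the variants are equally likely, and a scheme is a partition of the variants. Their main result concerns the ratio between the welfare per good under competition and under a revenue maximizing monopolist. The ratio is at most $1+1/S$, and at most $1$ if the monopolist breaks ties in favor of welfare. It is at least $1/G$ when buyers play pure strategies, $B\ge S$, and every buyer wants some variant. These bounds are tight, so even two sellers can destroy nearly all the welfare.

We ask how far these conclusions extend to general valuations and signals, and whether the loss of a factor $G$ is inevitable.

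For the possible gain we give a complete answer (Theorems~\ref{thm:upper} and~\ref{thm:uppertight}). With arbitrary non-negative valuations and an arbitrary prior, the tight bound for partitions is $1+2/S$. It is $1+1/S$ if the monopolist breaks ties in favor of welfare, and also if signals may be randomized. In contrast with the binary model, competition can beat a monopolist whose optimal partition is unique.

Our main results concern the loss (Theorem~\ref{thm:lower}). In three settings we replace $1/G$ by a bound that does not depend on $G$.
\begin{enumerate}
\item With randomized signals, for arbitrary valuations and priors, the ratio in \emph{every} equilibrium is at least
\[
\frac{1}{2S}\cdot\frac{\sqrt{S-1}}{1+\sqrt{S-1}}\ \ge\ \frac1{4S}.
\]
The bound holds even against a monopolist who maximizes welfare, and against that benchmark its limiting constant $1/2$ is best possible.
\item With partitions, the ratio in \emph{every} equilibrium is at least $1/(32S)$ if no variant accounts for more than a fraction $1/(96B)$ of the largest welfare that a single seller can generate. In the model of~\cite{PST} it is at least $1/(16S)$ as soon as $32B$ variants are in demand.
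\item In the model of~\cite{PST}, with no further assumption, \emph{some} subgame perfect equilibrium has ratio at least $1/(72S)$.
\end{enumerate}
The order $1/S$ cannot be improved, since some markets are too thin to support $S$ sellers. With randomized signals we also bound the loss beyond this thinning: every equilibrium attains $1/8$ of the optimal welfare of the $S$-seller market, up to an additive term that is small when individual buyers are small (Theorem~\ref{thm:random}).

The difficulty is that buyers move after the sellers. A seller who deviates may face a set of bidders chosen to punish her. We construct a single scheme that does well against all such sets at once. For each set, either the scheme earns a high revenue, or the absent buyers forgo a high utility, or one of the present buyers has a high value for the good. Each possibility implies that the equilibrium welfare was high. With randomized signals the scheme announces the true variant together with a random decoy. With partitions it pools variants according to a random matching.

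The single seller problem was studied by Ghosh, Nazerzadeh and Sundararajan~\cite{GNS} for partitions, in the language of bundling, and by Emek et al.~\cite{EFGPT} and Miltersen and Sheffet~\cite{MS} for randomized signals. The idea of raising revenue by pooling the favorite variants of two buyers comes from these papers, and our bounds for a monopolist are short consequences of their methods. For the buyers' game we use the potential function of~\cite{PST} and Vetta's argument for valid utility games~\cite{Vetta,Roughgarden}. Forand~\cite{Forand} and Troncoso-Valverde~\cite{TV} study competing sellers who let buyers learn their private valuations. Banerjee et al.~\cite{BMSW} prove a constant price of anarchy for agents who compete to persuade a single principal. Those models differ from the present one, in which one public signal determines all the bids. We know of no earlier improvement of the bounds in~\cite{PST}.

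\subsection{Organization}

Section~\ref{sec:model} describes the model. Section~\ref{sec:spe} discusses equilibria and reduces welfare bounds to the design of one deviation. Sections~\ref{sec:monopoly} and~\ref{sec:competition} bound the welfare with one seller and with several sellers. Section~\ref{sec:versus} compares the two, and Section~\ref{sec:conclusion} concludes.

\section{Model}\label{sec:model}

\subsection{Definitions}

A market has finite sets $S$ of sellers, $B$ of buyers and $G$ of variants; the same letters denote their sizes. Except when we speak of a monopolist, $S\ge2$. Each seller has one good, whose variant is drawn from a common prior. Valuations are non-negative and commonly known. We write $v_b^g$ for buyer $b$'s valuation of variant $g$ \emph{multiplied by the probability of $g$}, and assume that these numbers are not all zero. A market is \emph{binary} if the prior is uniform and all valuations are $0$ or $1$, so that $v_b^g\in\{0,1/G\}$.

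A \emph{bundle} is a vector $x\in\mathbb R_{\ge0}^G$, and $v_b(x)=\sum_g x_gv_b^g$. We identify a set of variants with its indicator vector, and write $e_g$ for the indicator of $\{g\}$. A \emph{scheme} is a finite list of bundles whose sum is the all-ones vector. Each bundle $x$ represents a signal, sent with probability $x_g$ when the variant is $g$. We consider two games.
\begin{itemize}
\item In the \emph{deterministic game} the schemes are the partitions of $G$. The model of~\cite{PST} is the deterministic game on a binary market.
\item In the \emph{randomized game} all schemes with $L$ signals are allowed, where $L\ge G^2+G$ is fixed and unused signals are zero bundles.
\end{itemize}
In both games the sellers first announce schemes $\pi=(\pi_s)_{s\in S}$ simultaneously. The buyers then choose sellers simultaneously. This produces an \emph{assignment} $(X_s)_{s\in S}$, where $X_s$ is the set of buyers at seller $s$. Finally the signals are sent, and each seller runs a second price auction in which buyers bid their conditional expected valuations. A mixed strategy over partitions is not a randomized scheme, because the buyers see the realized partition before they choose.

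For $X\subseteq B$ let $V_j(X,x)$ be the $j$th highest of the numbers $v_b(x)$, $b\in X$, or $0$ if $|X|<j$. We omit $X$ when $X=B$. A seller with scheme $\tau$ and buyers $X$ generates welfare and revenue
\[
w(\tau,X)=\sum_{x\in\tau}V_1(X,x),\qquad r(\tau,X)=\sum_{x\in\tau}V_2(X,x).
\]
Her utility $u_s$ is her revenue. Writing $a^+=\max\{a,0\}$, a buyer $b\in X$ has utility
\begin{equation}\label{eq:marginal}
u_b=\sum_{x\in\tau}\bigl(v_b(x)-V_1(X\setminus\{b\},x)\bigr)^+
=w(\tau,X)-w(\tau,X\setminus\{b\}).
\end{equation}
We also define
\[
\Delta_b(\tau,X)=\sum_{x\in\tau}\bigl(v_b(x)-V_1(X,x)\bigr)^+,\qquad
D(\tau,X)=\sum_{b\in B}\Delta_b(\tau,X),\qquad
M(X)=V_1(X,G).
\]
Thus $\Delta_b$ is zero for $b\in X$, and for $b\notin X$ it is the utility that $b$ would get by joining. We put $M=M(B)$. Since $\sum_{x\in\tau}v_b(x)=v_b(G)$, every scheme satisfies $w(\tau,X)\ge M(X)$, and no buyer $b$ can ever get utility above $v_b(G)$.

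\subsection{Social Welfare}

The \emph{total welfare} is $W=\sum_s w(\pi_s,X_s)$ and the total revenue is $R=\sum_s r(\pi_s,X_s)$, so that $W=R+\sum_bu_b$. As in~\cite{PST}, the sellers share a fixed stream of goods, and the \emph{social welfare} is the welfare per good, $\SW=W/S$. For mixed strategies we take expectations. Let $\opt$ be the largest social welfare over all schemes and assignments, and let
\[
A_j=\sum_{g\in G}V_j(e_g).
\]
In particular, $A_1$ is the largest welfare that a single seller can generate.

\begin{lemma}\label{lem:opt}
$\opt\le(A_1+\dots+A_S)/S\le\bigl(A_1+(S-1)A_2\bigr)/S$.
\end{lemma}

\begin{proof}
We have $w(\pi_s,X_s)\le\sum_gV_1(X_s,e_g)$. The sets $X_s$ are disjoint, so $\sum_sV_1(X_s,e_g)\le\sum_{j\le S}V_j(e_g)$. Finally, $A_j\le A_2$ for $j\ge2$.
\end{proof}

\section{Subgame Perfect Equilibria}\label{sec:spe}

We describe the sellers by independent mixed strategies $\sigma=(\sigma_s)$, and the buyers by a Borel map $f$ from profiles of schemes to distributions over assignments. We call $(\sigma,f)$ an \emph{equilibrium} if
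\begin{enumerate}
\item for every profile $\pi$, no buyer gains in expectation by going to a fixed seller while the others follow $f(\pi)$; and
\item given $f$, no seller $s$ gains by replacing $\sigma_s$ with some scheme.
\end{enumerate}
This covers every subgame perfect equilibrium (SPE), and also allows the buyers to coordinate through a public lottery. An equilibrium in which each $f(\pi)$ is a single assignment is a \emph{semi-pure SPE}. It is a \emph{pure SPE} if the sellers do not mix either.

\subsection{The buyers' subgame}

By~\eqref{eq:marginal}, a buyer who changes sellers changes her utility and the total welfare by the same amount. This is the potential property of~\cite[Theorem~3.1]{PST}. Hence an assignment that maximizes total welfare given $\pi$ is a pure Nash equilibrium of the subgame. We denote its total welfare by $W^*(\pi)$. In our examples, the buyers play such an assignment in every subgame that we do not describe.

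It follows that the deterministic game, which is finite, has a semi-pure SPE~\cite[Theorem~3.4]{PST}. For the randomized game our existence proof uses the public lottery.

\begin{proposition}
The randomized game has an equilibrium in which each $f(\pi)$ is a lottery over pure Nash equilibria of the subgame.
\end{proposition}

\begin{proof}
Simon and Zame~\cite{SZ} prove the following. Suppose that finitely many players have compact metric strategy spaces, and that $Q$ is a bounded upper hemicontinuous correspondence from profiles to payoff vectors, with non-empty compact convex values. Then $Q$ has a Borel selection for which the game has a mixed Nash equilibrium.

The space of schemes is compact, and for a fixed assignment all utilities are continuous in $\pi$. So the set $F(\pi)$ of lotteries over pure Nash equilibria is non-empty and convex, and $F$ has a compact graph. Apply the theorem to the set $Q(\pi)$ of revenue vectors generated by $F(\pi)$. The correspondence that maps $(\pi,u)$, for $u\in Q(\pi)$, to the members of $F(\pi)$ with revenue vector $u$ has a compact graph, and hence a Borel selection. Composing the two selections gives $f$.
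\end{proof}

Let $W(\pi)$ and $R(\pi)$ be the expected total welfare and revenue under $f(\pi)$. The second part of the next lemma is the standard inequality for valid utility games~\cite{Vetta,Roughgarden}, with the revenue term retained.

\begin{lemma}
In an equilibrium, for every profile $\pi$, buyer $b$ and seller $s$, with expectations taken over $f(\pi)$,
\begin{align}
\E\,\Delta_b(\pi_s,X_s)&\le\E\bigl[u_b\,\one\{b\notin X_s\}\bigr],\label{eq:incentive}\\
W^*(\pi)&\le 2W(\pi)-R(\pi).\label{eq:vetta}
\end{align}
\end{lemma}

\begin{proof}
If $b$ always goes to $s$, her utility is unchanged when $b\in X_s$ and becomes $\Delta_b(\pi_s,X_s)$ otherwise. This gives~\eqref{eq:incentive}. Let $(Y_s)$ be an assignment that attains $W^*(\pi)$. Comparing bundle by bundle,
\[
w(\pi_s,Y_s)\le w(\pi_s,X_s)+\sum_{b\in Y_s}\Delta_b(\pi_s,X_s).
\]
Summing over $s$ and using~\eqref{eq:incentive} gives $W^*(\pi)\le W(\pi)+\sum_b\E u_b=2W(\pi)-R(\pi)$.
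\end{proof}

\subsection{A seller's deviation}

Suppose that seller $s$ replaces $\pi_s$ by another scheme, and let $(X_t)_{t\in S}$ be any assignment. The utilities of the buyers who stay away from $s$ satisfy
\begin{equation}\label{eq:away}
\sum_{b\notin X_s}u_b+M(X_s)\ \le\ \sum_{t\ne s}w(\pi_t,X_t)+w(\pi_s,X_s)\ \le\ W^*(\pi).
\end{equation}
The right-hand side refers to the profile \emph{before} the deviation. This limits how severely a deviation can be punished.

\begin{lemma}\label{lem:deviation}
Suppose that an allowed scheme $\tau$ satisfies
\[
S\cdot r(\tau,X)+D(\tau,X)+M(X)\ge\gamma\qquad\text{for all }X\subseteq B.
\]
Then $W\ge\gamma/2$ in every equilibrium.
\end{lemma}

\begin{proof}
Fix $\pi$ and $s$, and draw an assignment from $f(\tau,\pi_{-s})$. Summing~\eqref{eq:incentive} over the buyers gives $\E D(\tau,X_s)\le\E\sum_{b\notin X_s}u_b$. Apply the hypothesis to $X_s$, and then~\eqref{eq:away} and~\eqref{eq:vetta}:
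\[
\gamma\le S\,u_s(\tau,\pi_{-s})+W^*(\pi)\le S\,u_s(\tau,\pi_{-s})+2W(\pi)-R(\pi).
\]
Now draw $\pi$ from $\sigma$. As the deviation is not profitable, $\gamma\le S\,u_s(\sigma)+2W-R$. The average of $S\,u_s(\sigma)$ over the sellers is $R$, so $\gamma\le2W$.
\end{proof}

\section{Social Welfare in a Monopoly}\label{sec:monopoly}

A monopolist faces all the buyers, so her scheme $\hat\pi$ has welfare $\SW(\hat\pi)=w(\hat\pi,B)$. We call $\hat\pi$ \emph{optimal} if it maximizes her revenue among the allowed schemes. For each variant fix a buyer with the highest valuation, its \emph{owner}. Let $G_b$ be the set of variants owned by $b$ and let $a_b=v_b(G_b)$. Then $\sum_ba_b=A_1$.

Part (b) below is due to Ghosh et al.~\cite{GNS}, and part (a) follows from their pairing of buyers; for binary markets it appears in~\cite{PST}. Emek et al.~\cite[Theorem~3.4]{EFGPT} prove the bound in (c) for some optimal scheme. We need it for all of them, and obtain it from a fractional pairing like that of~\cite{MS}.

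\begin{theorem}\label{thm:monopoly}
In either game, an optimal scheme $\hat\pi$ satisfies $A_2\le\SW(\hat\pi)\le A_1$. Moreover:
\begin{enumerate}
\item[(a)] In the deterministic game, $\SW(\hat\pi)\ge A_1/3$.
\item[(b)] If $\hat\pi$ has the highest welfare among the optimal partitions, then $\SW(\hat\pi)\ge A_1/2$.
\item[(c)] In the randomized game, $\SW(\hat\pi)\ge A_1/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
The welfare of $\hat\pi$ is at least its revenue, and hence at least the revenue of any allowed scheme. Full disclosure earns $A_2$, which gives the first claim. The rest is trivial if $B=1$. Otherwise number the buyers so that $a_1\ge a_2\ge\cdots$, and note that $\SW(\hat\pi)\ge M\ge a_1$.

(a) The partition into $G_1\cup G_2,\ G_3\cup G_4,\dots$ earns at least $a_2+a_4+\dots\ge(A_1-a_1)/2$. So $A_1\le a_1+2\SW(\hat\pi)\le3\SW(\hat\pi)$.

(b) Let $b,c$ be the two highest bidders for a block $P\in\hat\pi$. Suppose that some $g\in P$ has $V_1(e_g)>\beta=\max\{v_b^g,v_c^g\}$. Removing $g$ lowers each of $V_1(P)$ and $V_2(P)$ by at most $\beta$. Selling $g$ separately adds revenue at least $\beta$ and welfare more than $\beta$, contrary to the choice of $\hat\pi$. Hence $\sum_{g\in P}V_1(e_g)\le v_b(P)+v_c(P)\le2V_1(P)$. Sum over $P$.

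(c) We may assume that $a_1<A_1/2$. Represent each variant $g$ by an arc of length $V_1(e_g)$ on a circle of length $A_1$, keeping the variants of each owner consecutive. Let $\ell_{gh}=\ell_{hg}$ be the length of the part of $g$'s arc whose antipode lies in $h$'s arc. If $\ell_{gh}>0$, then $g$ and $h$ have different owners. For each such unordered pair use the bundle
\[
\frac{\ell_{gh}}{V_1(e_g)}\,e_g+\frac{\ell_{gh}}{V_1(e_h)}\,e_h,
\]
and disclose the variants that nobody values. This is a scheme. Both owners value the displayed bundle at $\ell_{gh}$ or more, so the revenue is at least $\sum_{\{g,h\}}\ell_{gh}=A_1/2$.
\end{proof}

\section{Social Welfare in a Competition}\label{sec:competition}

We first recall how the loss of a factor $G$ arises.

\begin{example}[{\cite[Example~5.1]{PST}}]\label{ex:pst}
Take a binary market with $G\ge2$ and $S$ groups of $G$ buyers. In each group, every variant is wanted by one buyer, who wants nothing else. The sellers disclose nothing and each gets one group. If a seller deviates to another partition, one interested member of her group stays for each block, and the rest leave. The deviator earns nothing and no buyer gains by moving. This is a pure SPE of the deterministic game with $\SW=1/G$, although $A_1=A_2=\opt=1$.
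\end{example}

When $G\ge S$, general valuations do not make this worst case any worse.

\begin{theorem}\label{thm:basic}
In either game, every semi-pure SPE has $\SW\ge A_1/\max\{S,G\}$.
\end{theorem}

\begin{proof}
Let $Y$ consist of the owners of the $\min\{S,G\}$ variants with the largest $V_1(e_g)$. Then $|Y|\le S$ and $\sum_{b\in Y}v_b(G)\ge A_1\min\{1,S/G\}$. It suffices to show that $W\ge\sum_{b\in Y}v_b(G)$ in any pure Nash equilibrium of any subgame.

At each seller $s$ visited by $Y$, choose a representative $c\in X_s\cap Y$. Any other winner there pays at least $c$'s bid, so
\[
w(\pi_s,X_s)\ge v_c(G)+\sum_{b\in (X_s\cap Y)\setminus\{c\}}u_b.
\]
Since $|Y|\le S$, the remaining members $b$ of $Y$ can be given distinct sellers $t(b)$ that $Y$ does not visit. Moving to $t(b)$ is not profitable, so $u_b+w(\pi_{t(b)},X_{t(b)})\ge v_b(G)$. Adding these inequalities proves the claim.
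\end{proof}

This proof ignores the sellers' incentives. We now use them, through Lemma~\ref{lem:deviation}.

\subsection{Pooling two bundles}

If two bundles are pooled and different buyers in $X$ value each of them, the seller earns revenue. If nobody in $X$ values either, the absent buyers forgo utility. The following function accounts for both cases. For $y,y'\in[0,1]$ let
\[
\kappa(y,y')=\max\bigl\{\min\{y,y'\},\ 1-\max\{y,y'\}\bigr\}.
\]

\begin{lemma}\label{lem:kernel}
For every probability vector $(\mu_i)$ and all $y_i\in[0,1]$, we have $\sum_{i,j}\mu_i\mu_j\kappa(y_i,y_j)\ge1/2$.
\end{lemma}

\begin{proof}
Let $\xi_i=y_i-1/2$. Checking the possible signs gives
\[
\kappa(y_i,y_j)=\tfrac12+\operatorname{sgn}(\xi_i)\operatorname{sgn}(\xi_j)\min\{|\xi_i|,|\xi_j|\}.
\]
So the sum equals $\frac12+\int_0^{1/2}\bigl(\sum_i\mu_i\operatorname{sgn}(\xi_i)\one\{|\xi_i|>t\}\bigr)^2dt$.
\end{proof}

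Below, the highest bidder in an empty set is a dummy buyer with zero valuations.

\begin{lemma}\label{lem:pair}
Let $x,x'$ be bundles, $\omega>0$ and $X\subseteq B$. Let $c,c'$ be highest bidders in $X$ for $x,x'$ respectively, and put
\[
y=\min\{1,v_c(x)/\omega\},\quad y'=\min\{1,v_{c'}(x')/\omega\},\quad
z=\kappa(y,y')-\min\{y,y'\}\one\{c=c'\}.
\]
Then $z\in[0,1]$, and:
\begin{enumerate}
\item[(i)] If $c\ne c'$, then $V_2(X,x+x')\ge\omega\min\{y,y'\}$.
\item[(ii)] $V_2(X,x+x')+\bigl(\omega-V_1(X,x+x')\bigr)^+\ge\omega z$.
\item[(iii)] If $\sum_{j\le k}V_j(x)\ge k\omega$ and $\sum_{j\le k}V_j(x')\ge k\omega$, then for all $\beta\ge0$,
\[
\sum_{b\in B}\bigl(v_b(x+x')-\beta\bigr)^+\ge2k(\omega-\beta)^+.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The range of $z$ is clear, and (i) follows from the bids of $c$ and $c'$.

For (ii), note that $(\omega-V_1(X,x+x'))^+\ge\omega(1-y-y')^+$. Indeed, if $y+y'<1$, then $V_1(X,x+x')\le v_c(x)+v_{c'}(x')=\omega(y+y')$. Since $\kappa(y,y')=\min\{y,y'\}+(1-y-y')^+$, this and (i) give (ii).

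For (iii), use $(a+a'-\beta)^+\ge(a-\beta)^+ +(a'-\beta)^+$, which holds for $a,a',\beta\ge0$. Then note that
$\sum_b(v_b(x)-\beta)^+\ge\bigl(\sum_{j\le k}V_j(x)-k\beta\bigr)^+\ge k(\omega-\beta)^+$, and likewise for $x'$.
\end{proof}

\subsection{Randomized signals}

\begin{theorem}\label{thm:random}
Every equilibrium of the randomized game satisfies
\[
\text{(a)}\quad \SW\ge\frac{\sqrt{S-1}}{1+\sqrt{S-1}}\cdot\frac{A_1}{2S}\ge\frac{A_1}{4S},
\qquad\qquad
\text{(b)}\quad \SW\ge\frac{\opt}{8}-\frac M4.
\]
\end{theorem}

In the market of Example~\ref{ex:pst}, for instance, allowing randomized signals raises the welfare of the worst equilibrium from at most $1/G$ to at least $\frac18-\frac1{4G}$ for large $G$, whatever the number of sellers.

\begin{proof}
We take $k=1$ for (a) and $k=S$ for (b). Let
\[
t_g=\frac1k\sum_{j\le k}V_j(e_g),\qquad T=\sum_gt_g,\qquad\mu_g=t_g/T.
\]
The \emph{decoy scheme} $\rho$ draws a variant from $\mu$ and announces it together with the true variant, in random order. Its bundles are
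\[
x^{gh}=\tfrac12\mu_he_g+\tfrac12\mu_ge_h,\qquad(g,h)\in G\times G.
\]
If $\mu_g\mu_h=0$, this bundle is worthless to all buyers, so we restrict the sums below to variants with $\mu_g>0$.

Fix $X\subseteq B$. Let $c_g$ be a highest bidder in $X$ for $g$, and put
\[
y_g=\min\{1,v_{c_g}^g/t_g\},\qquad q_c=\sum_{g:\,c_g=c}\mu_gy_g,\qquad
q=\sum_cq_c,\qquad q^*=\max_cq_c,\qquad d=q-q^*.
\]
Since $Tq_c\le v_c(G)$, we have $M(X)\ge Tq^*$.

Apply Lemma~\ref{lem:pair} to the two summands of $x^{gh}$, with $\omega_{gh}=T\mu_g\mu_h/2$. The numbers $y,y'$ are then $y_g,y_h$, and the hypothesis of (iii) holds. Let $N=\sum_{g,h}\bigl(\omega_{gh}-V_1(X,x^{gh})\bigr)^+$. By (iii),
\begin{equation}\label{eq:D}
D(\rho,X)\ge2kN.
\end{equation}
By (i) and $\min\{y_g,y_h\}\ge y_gy_h$,
\begin{equation}\label{eq:rev}
r(\rho,X)\ge\frac T2\Bigl(q^2-\sum_cq_c^2\Bigr)\ge\frac T2\,q(q-q^*)\ge\frac T2\,d^2.
\end{equation}
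By (ii) and Lemma~\ref{lem:kernel},
\begin{equation}\label{eq:sum}
r(\rho,X)+N\ge\frac T2\Bigl(\frac12-\sum_g\mu_g\sum_{h:\,c_h=c_g}\mu_hy_h\Bigr)\ge\frac T2\Bigl(\frac12-q^*\Bigr).
\end{equation}

For (b), Lemma~\ref{lem:opt} gives $T\ge\opt$. By~\eqref{eq:D} and~\eqref{eq:sum},
$S\,r(\rho,X)+D(\rho,X)\ge S(T/4-M/2)$, and Lemma~\ref{lem:deviation} applies.

For (a) we have $T=A_1$. Put $\theta=\sqrt{S-1}$ and $\alpha=1/\theta\le1$. Let $\tau$ consist of the bundles $\alpha x^{gh}$ and $(1-\alpha)e_g$; it uses a decoy with probability $\alpha$ and otherwise discloses the variant. Through their owners, the bundles $(1-\alpha)e_g$ contribute at least $(1-\alpha)T(1-q)$ to $D(\tau,X)$. So \eqref{eq:D}--\eqref{eq:sum} give
\begin{align*}
S\,r(\tau,X)&+D(\tau,X)+M(X)\\
&\ge2\alpha\bigl(r(\rho,X)+N\bigr)+(S-2)\alpha\,r(\rho,X)+(1-\alpha)T(1-q)+Tq^*\\
&\ge T\Bigl(\frac\alpha2+\frac{(S-2)\alpha}{2}\,d^2+(1-\alpha)(1-d)\Bigr)\\
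&=T\Bigl(\frac{\theta}{\theta+1}+\frac{\theta^2-1}{2\theta}\Bigl(d-\frac1{\theta+1}\Bigr)^2\Bigr)
\ \ge\ \frac{\theta}{\theta+1}\,A_1.
\end{align*}
Lemma~\ref{lem:deviation} completes the proof.
\end{proof}

Part (a) says that $W\ge(1/2-o(1))A_1$ as $S$ grows. The constant $1/2$ cannot be improved.

\begin{example}
Let $S\ge4$. Take a binary market with variants $g_1,\dots,g_{S-1},h_1,\dots,h_{S-1}$ and, for each variant, one buyer who wants only that variant. Seller $t<S$ pools $g_t$ with all the $h$-variants and discloses the other variants. Seller $S$ discloses nothing.

If nobody deviates, the buyer of $g_t$ goes to seller $t$ and gets her full value. The $h$-buyers go to seller $S$; they get zero wherever they go. If seller $s$ alone deviates, the $h$-buyers go to the other $S-1$ sellers, one to each, and the buyer of $g_t$ goes to a seller in $\{1,\dots,S-1\}\setminus\{s,t\}$. Then every buyer gets her full value and the deviator has no buyers. This is a pure SPE of the randomized game, and $W=\frac{S}{2S-2}A_1$.
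\end{example}

Part (b) fails without the additive term, whatever constant replaces $1/8$.

\begin{example}
Add to the market of Example~\ref{ex:pst} one buyer who wants every variant. The sellers disclose nothing. The new buyer is alone at seller $1$ or, if exactly one seller deviates, at the deviator. The other buyers spread over the remaining sellers, at least one to each. The new buyer gets her full value, any other buyer gets zero by moving, and a deviator earns nothing. This pure SPE of the randomized game has $\SW\le1/S+1/G$, while $\opt=1$.
\end{example}

\subsection{Deterministic signals}

A partition cannot pool each variant with every other one. It can pool according to a random matching, but the buyers see the matching before they choose. We therefore need a matching that works against all sets of buyers simultaneously.

\begin{lemma}\label{lem:matching}
Let $P_1,\dots,P_m$ be disjoint sets of variants with $V_1(P_i)\ge\omega>0$. Suppose that at most $k$ buyers have a positive value for their union. Then every equilibrium of the deterministic game has $W\ge\omega(m/8-2k)$.
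\end{lemma}

\begin{proof}
We may assume that $m>16k$, which forces $k\ge1$. Use only the first $n=2\lfloor m/2\rfloor\ge16$ sets, and let $K$ be the set of buyers who value their union. For $X\subseteq K$ let $c_i$ be a highest bidder in $X$ for $P_i$, and put
\[
y_i=\min\{1,v_{c_i}(P_i)/\omega\},\qquad z_{ij}=\kappa(y_i,y_j)-\min\{y_i,y_j\}\one\{c_i=c_j\}.
\]
Choose a uniformly random perfect matching of $\{1,\dots,n\}$, and let $F_X$ be the sum of $z_{ij}$ over its pairs.

We first bound the mean. Lemma~\ref{lem:kernel} gives $\sum_{i\ne j}\kappa(y_i,y_j)\ge n^2/2-n$. Each buyer $c$ has $\sum_{j:\,c_j=c}y_j\le M(X)/\omega$. If $n_c$ counts the indices with $c_j=c$, it follows that
\[
\sum_{i\ne j}y_j\one\{c_i=c_j\}\le\sum_{c:\,n_c\ge1}(n_c-1)\frac{M(X)}\omega\le(n-1)\frac{M(X)}\omega.
\]
Each pair is in the matching with probability $1/(n-1)$, so
\[
\E F_X=\frac{\sum_{i\ne j}z_{ij}}{2(n-1)}\ge\frac{n(n-2)}{4(n-1)}-\frac{M(X)}{2\omega}\ge\frac n4-\frac13-\frac{M(X)}{2\omega}.
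\]

For concentration we use the standard martingale argument for random permutations; see~\cite{McDiarmid}. Expose the matching in $n/2$ steps, each revealing the partner of the least unmatched index. For two possible partners $j,j'$, exchanging $j$ and $j'$ is a bijection between the completions. It alters two pairs, and so changes $F_X$ by at most $2$. Thus, given the past, each martingale difference lies in an interval of length $2$. By Hoeffding's lemma, a centered random variable $Z$ in such an interval satisfies $\E e^{\lambda Z}\le e^{\lambda^2/2}$ for all real $\lambda$. Taking $\lambda=-1/2$ at each step gives
\[
\E\sum_{X\subseteq K}\exp\bigl((\E F_X-F_X)/2\bigr)\le2^ke^{n/16}.
\]
Hence some matching has $F_X\ge\E F_X-n/8-2k\ln2$ for all $X\subseteq K$. For this matching, using $n\ge m-1$ and $k\ge1$,
\[
F_X+\frac{M(X)}{2\omega}\ge\frac m8-\frac{11}{24}-2k\ln2\ge\frac m8-2k.
\]

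Let $\tau$ have a block $P_i\cup P_j$ for each matched pair, and one more block for any remaining variants. Buyers outside $K$ bid zero on the matched blocks. So for every $X\subseteq B$, the inequality $S\ge2$ and Lemma~\ref{lem:pair}(ii) and (iii), the latter with parameter $1$, give
\[
S\,r(\tau,X)+D(\tau,X)+M(X)\ge2\omega F_{X\cap K}+M(X\cap K)\ge2\omega(m/8-2k).
\]
Now apply Lemma~\ref{lem:deviation}.
\end{proof}

Let $\delta=\max_{b,g}v_b^g$ be the largest contribution of one variant to $A_1$. In a binary market, let $\nu\le B$ be the size of a maximum matching in the bipartite graph that joins each buyer to the variants she wants.

\begin{theorem}\label{thm:fine}
Every equilibrium of the deterministic game has $W\ge A_1/16-3B\delta$. In a binary market it also has $W\ge A_1/8-2\nu/G$.
\end{theorem}

\begin{proof}
Cut each $G_b$ greedily into sets worth between $\delta$ and $2\delta$ to $b$, leaving a remainder worth less than $\delta$. This gives $m\ge(A_1-B\delta)/(2\delta)$ sets. Lemma~\ref{lem:matching} with $\omega=\delta$ and $k=B$ proves the first claim.

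In a binary market, K\H{o}nig's theorem gives sets $C_B\subseteq B$ and $C_G\subseteq G$ that together meet every edge and have $|C_B|+|C_G|=\nu$. Exactly $GA_1$ variants are in demand. At least $GA_1-|C_G|$ of them lie outside $C_G$, and these are wanted only by buyers in $C_B$. Apply Lemma~\ref{lem:matching} to them as singletons, with $\omega=1/G$ and $k=|C_B|$.
\end{proof}

A large loss in a binary market therefore requires a large matching. But a large matching lets a seller earn a high revenue, provided that indifferent buyers come to her.

\begin{theorem}\label{thm:good}
In every binary market, the deterministic game has a semi-pure SPE with $W\ge A_1/72$.
\end{theorem}

\begin{proof}
For each profile $\pi$, let $f(\pi)$ be an assignment that maximizes total welfare and, subject to this, the number of buyers at seller $1$. Let $\sigma$ be a mixed Nash equilibrium of the resulting finite game between the sellers. Then $(\sigma,f)$ is a semi-pure SPE, and $W(\pi)=W^*(\pi)$ for all $\pi$.

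Under $f$, every buyer who is not at seller $1$ has positive utility. Otherwise, by~\eqref{eq:marginal}, she could be moved to seller $1$ without lowering the welfare. Her utility is a multiple of $1/G$, so it is at least $1/G$.

Take a maximum matching between buyers and variants. Let $\tau$ group the $\nu$ matched variants into $\lfloor\nu/2\rfloor$ pairs, with any other variants in one further block. Fix $\pi$, and let $X$ be the set of buyers at seller $1$ under $f(\tau,\pi_{-1})$. For each pair, either both matched buyers are in $X$ and the pair earns at least $1/G$, or one of them has utility at least $1/G$ elsewhere. If $\nu$ is odd, the remaining matched buyer either has utility at least $1/G$ elsewhere or ensures $M(X)\ge1/G$. With~\eqref{eq:away} we obtain
\[
\frac{\nu}{2G}\le r(\tau,X)+\sum_{b\notin X}u_b+M(X)\le u_1(\tau,\pi_{-1})+W(\pi).
\]
Taking expectations over $\sigma$ gives $\nu/(2G)\le u_1(\sigma)+W\le2W$. By Theorem~\ref{thm:fine},
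$W\ge A_1/8-2\nu/G\ge A_1/8-8W$, as required.
\end{proof}

\section{Monopoly versus Competition}\label{sec:versus}

We now fix the buyers, variants and valuations, and compare $S\ge2$ sellers with a monopolist who has the same schemes at her disposal. Throughout, $\hat\pi$ is an optimal scheme for the monopolist. The bounds extend to mixtures of optimal schemes by averaging.

\subsection{Upper bound}

\begin{theorem}\label{thm:upper}
For arbitrary non-negative valuations, any prior and any strategies $(\sigma,f)$,
\[
\frac{\SW(\sigma,f)}{\SW(\hat\pi)}\le1+\frac2S.
\]
The bound improves to $1+1/S$ in the randomized game, and in the deterministic game when $\hat\pi$ has the highest welfare among the optimal partitions.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:opt}, $\SW(\sigma,f)\le(A_1+(S-1)A_2)/S$. Theorem~\ref{thm:monopoly} gives $A_2\le\SW(\hat\pi)$ and $A_1\le3\SW(\hat\pi)$. In the two special cases it gives $A_1\le2\SW(\hat\pi)$.
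\end{proof}

For partitions, each of these bounds exceeds its binary counterpart in~\cite{PST} by $1/S$. We show that the difference is real, even in equilibrium.

\begin{lemma}\label{lem:groups}
Suppose that the buyers can be divided into $S$ groups, one of them a singleton, so that no two members of a group value the same variant positively. Then both games have a pure SPE with $W=\sum_bv_b(G)$.
\end{lemma}

\begin{proof}
All sellers disclose everything and each gets one group. If one seller deviates, she gets the singleton, and the other groups go to distinct other sellers. In each case every buyer $b$ gets $v_b(G)$, the most possible, and all revenues are zero.
\end{proof}

\begin{theorem}\label{thm:uppertight}
Let $S\ge2$ and $\varepsilon>0$.
\begin{enumerate}
\item[(a)] In the deterministic game, some market has a pure SPE and an optimal $\hat\pi$ with $\SW(\sigma,f)/\SW(\hat\pi)>1+2/S-\varepsilon$.
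\item[(b)] In both games, some market has a pure SPE with $\SW(\sigma,f)/\SW(\hat\pi)>1+1/S-\varepsilon$ for every optimal $\hat\pi$. In this market the optimal partition is unique.
\end{enumerate}
\end{theorem}

\begin{proof}
We list the non-zero numbers $v_b^g$. They can be realized with a uniform prior by scaling the valuations.

(a) There are $n$ ordinary variants and two special ones, $g_a$ and $g_b$. For each ordinary variant there is a specialist who values it at $2$. There are $S-1$ generalists who value every ordinary variant at $1$. One of them, $b$, also values $g_b$ at $2$. A further buyer $a$ values $g_a$ at $n+2$.

We claim that $V_2(P)\le|P|$ for every non-empty set $P$ of variants. Let $P$ contain $j$ ordinary variants.
\begin{itemize}
\item If $P$ contains no special variant, then $V_2(P)=1$ for $j=1$, and all values are at most $j$ for $j\ge2$.
\item If $P$ contains one special variant, all buyers but one value it at $j+1$ or less.
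\item If $P$ contains both, all buyers but $a$ value it at $j+2$ or less.
\end{itemize}
So no partition earns more than $n+2$. Disclosing nothing earns $n+2$ through $a$ and $b$. It is therefore optimal, and its welfare is $n+2$.

Apply Lemma~\ref{lem:groups} with $a$ and the specialists in one group and each generalist alone. This gives $W=(S+2)n+4$. The ratio is $\frac{(S+2)n+4}{S(n+2)}$, which tends to $1+2/S$.

(b) There are two variants. Two buyers have values $(1,0)$ and $(0,1)$, and $S-1$ buyers have values $(\eta,\eta)$, where $0<\eta<1/2$. A bundle $x$ earns at most
\[
\max\bigl\{\min\{x_1,x_2\},\ \eta(x_1+x_2)\bigr\}\le(x_1+x_2)/2,
\]
with equality only if $x_1=x_2$. Disclosing nothing earns $1$. Hence every optimal scheme has $x_1=x_2$ in all its bundles, and has welfare $1$. Apply Lemma~\ref{lem:groups} with the first two buyers in one group and the others alone. The ratio is $(2+2\eta(S-1))/S$, which tends to $1+1/S$ as $\eta\to1/2$.
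\end{proof}

\subsection{Lower bound}

By Theorem~\ref{thm:basic}, the ratio in a semi-pure SPE is at least $1/\max\{S,G\}$ for all valuations and priors. For the deterministic game this is tight: use Example~\ref{ex:pst} if $G\ge S$, and a market with a single buyer otherwise. Our main theorem removes the dependence on $G$.

\begin{theorem}\label{thm:lower}
Let $S\ge2$ and let $\hat\pi$ be any optimal scheme for the monopolist.
\begin{enumerate}
\item[(a)] In the randomized game, for arbitrary non-negative valuations and any prior, every equilibrium satisfies
\[
\frac{\SW(\sigma,f)}{\SW(\hat\pi)}\ge\frac1{2S}\cdot\frac{\sqrt{S-1}}{1+\sqrt{S-1}}\ge\frac1{4S}.
\]
\item[(b)] In the deterministic game, if $\delta\le A_1/(96B)$, the ratio is at least $1/(32S)$ in every equilibrium. In a binary market with at least $32B$ variants in demand, it is at least $1/(16S)$ in every equilibrium.
\item[(c)] In every binary market, the deterministic game has a semi-pure SPE in which the ratio is at least $1/(72S)$.
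\end{enumerate}
Each bound is tight up to an absolute constant factor, even among binary markets in which $B\ge S$ and every buyer wants some variant.
\end{theorem}

\begin{proof}
Recall that $\SW(\hat\pi)\le A_1$ and $\SW(\sigma,f)=W/S$. Part (a) follows from Theorem~\ref{thm:random}(a). Part (b) follows from Theorem~\ref{thm:fine}; in the binary case $2\nu/G\le2B/G\le A_1/16$. Part (c) follows from Theorem~\ref{thm:good}.

For tightness, take a binary market in which one buyer wants every variant and $S-1$ buyers want one variant each. The monopolist's welfare is $1$. Under competition, any strategies give $W\le\sum_bv_b(G)=1+(S-1)/G$. So the ratio is at most $1/S+1/G$. For $G\ge96S$ this is below $2/S$, and the market satisfies all the hypotheses above.
\end{proof}

The condition on the number of variants in (b) has the right order for two sellers, since Example~\ref{ex:pst} then has $B/2$ variants in demand and ratio $1/G$.

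Under the assumptions of~\cite{PST}, their bound $1/G$, part (c) and the last example together determine the worst-case ratio of the \emph{best} semi-pure SPE. It is $\Theta(1/\min\{S,G\})$, whereas that of the worst one is $1/G$.

\section{Conclusion}\label{sec:conclusion}

With arbitrary valuations, signalling competition can raise welfare by a factor approaching $1+2/S$, and by no more. The loss of a factor $G$ is avoidable when there are few sellers. It disappears if signals can be randomized or if variants are sufficiently fine, and in binary markets some equilibrium always escapes it. With two sellers and randomized signals, equilibrium welfare lies between $1/8$ and $3/2$ times the monopoly welfare.

We have not determined the best constants in Theorem~\ref{thm:lower}. We also do not know whether part (c) holds for arbitrary valuations. Its proof uses the fact that a positive utility in a binary market is at least $1/G$.

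\end{document}
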